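# Finding large entries of low-rank tensors despite cancellation: Rank-one contractions, subexponential approximation, and a separation from tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of order $N$ and mode size $I$ is given as a sum of $R$ rank-one terms with arbitrary signs, and an entry of nearly maximal magnitude is sought. Cancellation can make the individual terms useless as a guide. When $R$ and $I$ are polynomial in $N$, exact power iteration gives running time and approximation factor $\exp(N^{1/2+o(1)})$. We reduce both to $\exp(N^{o(1)})$ with a deterministic algorithm that makes no assumption on the factors. Under the exponential time hypothesis, the exponent $1/2$ cannot be improved for tensor trains. The two models therefore differ sharply in approximability, although exact optimization is NP-hard for both. The proof rests on a structure theorem: every low-rank tensor can be contracted, with controlled loss in the maximum norm, to a nearly rank-one tensor on all but a few modes of one part of a prescribed partition.

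## I. Introduction

A low-rank model describes exponentially many numbers with few parameters. Sums and Euclidean norms of these numbers are easy to compute from the parameters. Their largest magnitude is much harder to find. That quantity is needed to locate the mode of a low-rank distribution, or the point at which two low-rank models disagree most.

Sidiropoulos, Karakasis and Konar [1] studied the extreme entries of tensors given by a canonical polyadic decomposition (CPD). They encoded several hard engineering problems with rank polynomial in the order and factors of both signs, proposed gradient methods, and left performance analysis open. They also argued that no tensor model is computationally preferable to another, since exact optimization is NP-hard for CPD and tensor trains (TT) alike.

This paper asks what low CPD rank guarantees in the worst case. We consider the entry of largest magnitude. The signed minimum admits no multiplicative guarantee, because the partition cost $(\sum_n \pm w_n)^2$ has polynomial rank and it is NP-hard to decide whether its minimum is zero.

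### A. Prior work

For non-negative factors the problem is settled. Maximizing each term separately gives a factor $R$, and a factor $R^{1-\epsilon}$ is NP-hard, as shown by Conaty, Mauá and de Campos [2]. That algorithm has no such guarantee once terms can cancel. With signs, one can still decide in polynomial time whether the tensor is zero [3].

The best general guarantee known to us comes from power iteration, as in Espig et al. [4] and Grasedyck, Juschka and Löbbert [5]. The $\ell_{2p}$ norm is within a factor $I^{N/(2p)}$ of the maximum norm, and computing it without truncation involves rank $R^p$. For $R,I\le N^{O(1)}$, the choice $p\approx\sqrt N$ makes both time and factor $\exp(N^{1/2+o(1)})$. Truncation lowers the cost but can discard the largest entry [5]. The beam search of [6] has a worst-case factor exponential in $N$, and the sampling method of [7] is aimed at low orders.

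Our proofs borrow several ideas. Linear dependence among the slices on logarithmically many modes is the starting point of rank concentration [8]. Lemma 2 uses a $\bar\partial$ argument of the kind found in Waelbroeck's spectral theory [9]. Lemma 1 is the classical maximum-volume principle; see [10]. Section III-D uses halving in the sense of Littlestone [11] and Natarajan's counting lemma [12]. It is related in spirit to the covers of near-zero sets of polynomials due to Diakonikolas and Kane [13].

### B. Contributions

- We approximate the largest magnitude of an arbitrary CPD with factor and time $\exp((NIR)^{o(1)})$, up to a polynomial in the bit length (Theorem 1). No conditioning, incoherence or genericity is assumed.
- We prove that every low-rank tensor has a nearly rank-one contraction on many modes (Theorem 2).
- We construct, in quasi-polynomial time, a list of indices that nearly maximizes every nearly rank-one tensor in the span of the given terms (Theorem 3).
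- We deduce a separation between CPD and TT, and a limit on the problems that CPD can encode (Section V).

## II. Preliminaries

Let $[I]=\{1,\dots,I\}$ and $N,I,R\ge2$. The input consists of rational $I\times R$ matrices $\mathbf A_1,\dots,\mathbf A_N$, which define
$$
\mathcal T(x)=\sum_{r=1}^R\prod_{n=1}^N \mathbf A_n(x_n,r),\qquad x\in[I]^N .
$$
Unequal mode sizes are handled by repeating rows. Auxiliary tensors may be complex.

A *tensor on* $S\subseteq[N]$ is a function on $[I]^S$; it is a scalar if $S$ is empty. We write $\|g\|$ for the largest magnitude of an entry, $\|g\|_1$ and $\|g\|_2$ for the entrywise norms, and $\|\cdot\|_{\rm op}$ for the spectral norm of a matrix. Let
$$
V_S=\operatorname{span}_{\mathbb C}\Big\{\bigotimes_{n\in S}\mathbf A_n(:,r): r\in[R]\Big\}.
$$
This space has dimension at most $R$, and every unfolding of every element has rank at most $R$.

For $g$ on $H$ and $\sigma$ on $S\subseteq H$, define the tensor $\sigma g$ on $H\setminus S$ by
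$$
(\sigma g)(y)=\sum_x\sigma(x)g(x,y).
$$
Then $\|\sigma g\|\le\|\sigma\|_1\|g\|$ and $\|\sigma g\|_2\le\|\sigma\|_2\|g\|_2$. If $\|\sigma\|_1\le1$, we call $\sigma$ a *filter* and $\sigma g$ a *contraction* of $g$. Fixing indices is a contraction, contractions compose, and $g\in V_H$ implies $\sigma g\in V_{H\setminus S}$.

Throughout,
$$
K=\lfloor\log_2R\rfloor+1,\qquad\text{so that } K\ge2 \text{ and } 2^K>R .
$$
Call a function of $R$ *moderate* if it is at most $2^{O(\sqrt{K\log K})}$. Moderate functions are $R^{o(1)}$ and are closed under products.

**Lemma 1.** *For every $S$ there is $J\subseteq[I]^S$ with $|J|\le R$ such that $\|v\|\le\sqrt R\,\|v|_J\|_2$ for all $v\in V_S$.*

*Proof.* Arrange a basis of $V_S$ as the columns of a matrix, and let $J$ index a square row submatrix of largest absolute determinant. By Cramer's rule, each row is a combination of the rows in $J$ with coefficients of magnitude at most one. Apply Cauchy–Schwarz. ∎

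## III. Theory

The main result is the following.

**Theorem 1.** *There are a moderate function $\kappa=\kappa(R)$ and a deterministic algorithm that finds an index $x$ with*
$$
|\mathcal T(x)|\ge \exp\!\big(-\kappa\log^2(NI)\big)\,\|\mathcal T\|
$$
*in time $\exp(\kappa\log^3(NI))$ times a polynomial in the input length.*

It is proved in Section IV from two theorems. The first says that a nearly rank-one contraction exists.

**Theorem 2.** *There are moderate integers $P$ and $\kappa_0$ with the following property. Let $0<\delta\le1/2$ and $0\ne g_0\in V_H$, and partition $H$ into $P$ parts in any way. Then there are a part $B$, a set $C\subseteq B$ with $|B\setminus C|\le\kappa_0$, a contraction $g'$ of $g_0$ on $C$, and a rank-one tensor $\phi$ on $C$ such that*
$$
\|\phi\|=\|g'\|\ge\delta^{\kappa_0}\|g_0\|,\qquad \|g'-\phi\|\le N\delta\,\|g'\| .
$$

The algorithm never computes this contraction. The second theorem, in Section III-D, lists good indices for all possible $g'$ at once.

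To prove Theorem 2, we first show that some contraction makes two slices of one mode nearly proportional. We then show that this forces a numerical rank to drop, and iterate.

### A. Making two slices proportional

**Lemma 2.** *Let $g\in\bigotimes_{b=1}^K(\mathbb C^2\otimes\mathbb C^{m_b})$, and call the $b$th factor block $b$. Suppose that $hg=0$ for some nonzero $h\in(\mathbb C^2)^{\otimes K}$. Let $\eta>0$ and $\Gamma\ge1$ satisfy $\|g\|>(12\Gamma^2)^K\eta$. Then there are a block $b$, a tensor $\sigma$ on the other blocks, and a vector $e$ on the $\mathbb C^2$ of block $b$ such that*
$$
\|\sigma\|_2\le1,\quad \|e\|_2=1,\quad \|e\sigma g\|_2\le\eta,\quad \|\sigma g\|_2>\Gamma\eta .
$$

*Proof.* Suppose that no such triple exists. For $\zeta\in\mathbb C$ put
$$
\rho=\sqrt{1+|\zeta|^2},\qquad e=(-\zeta,1)/\rho,\qquad u=(1,\bar\zeta)/\rho .
$$
The vectors $e,u$ are orthonormal. With $dA$ denoting area, $d\nu=dA/(\pi\rho^4)$ is the probability measure under which the complex line spanned by $u$ is unitarily invariant. Put $\mu=2\Gamma^2$.

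*Step 1: one block.* Fix a block and a coordinate vector $a$ on it. We construct a continuous function $\tau(\zeta)\in\mathbb C^{m_b}$ with
$$
\|\tau\|_2\le\mu,\qquad \|(e\otimes\tau)g\|_2\le\mu\eta,\qquad
\Big\|\Big(a-\int u\otimes\tau\,d\nu\Big)g\Big\|_2\le\mu\eta. \tag{1}
$$

Let $F$ be the matrix of $\sigma\mapsto\sigma g$. For $v=(v_0,v_1)$, let $F_v$ be the matrix of $\sigma\mapsto v\sigma g$, and put
$$
E_v=\begin{bmatrix}F_v\\ \eta v_0\,\mathrm{Id}\\ \eta v_1\,\mathrm{Id}\end{bmatrix}.
$$
By homogeneity, our supposition gives $\|F\sigma\|_2\le\Gamma\max(\|F_e\sigma\|_2,\eta\|\sigma\|_2)$ for all $\sigma$. Hence
$$
\|F\sigma\|_2\le\Gamma\|E_e\sigma\|_2,\qquad \|E_u\sigma\|_2\le2\Gamma\|E_e\sigma\|_2. \tag{2}
$$

Write $E_0=E_{(1,0)}$, $E_1=E_{(0,1)}$ and $E=E_1-\zeta E_0=\rho E_e$. The matrix $E$ is injective. Put
$$
L=(E^*E)^{-1}E^*,\qquad \Pi=\mathrm{Id}-EL .
$$
Since $EL$ is an orthogonal projection, (2) gives
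$$
\|FL\|_{\rm op}\le\Gamma/\rho,\qquad \|E_uL\|_{\rm op}\le2\Gamma/\rho. \tag{3}
$$
Also $\Pi E_e=0$ and $(1,0)=(u-\bar\zeta e)/\rho$, so $\Pi E_0=\Pi E_u/\rho$.

Differentiate with respect to $\bar\zeta$. From $\bar\partial E=0$ and $\bar\partial E^*=-E_0^*$ we obtain $\bar\partial L=-LL^*E_0^*\Pi$, and therefore
$$
\bar\partial(LE_0)=-\rho^{-2}L(E_uL)^*\Pi E_u .
$$
We have $\|L\|_{\rm op}\le1/(\eta\rho)$, so $\zeta LE_0=LE_1-\mathrm{Id}$ tends uniformly to $-\mathrm{Id}$ as $|\zeta|\to\infty$. By Green's formula,
$$
\int_{|\zeta|\le t}\bar\partial(LE_0)\,dA=\frac1{2i}\oint_{|\zeta|=t}LE_0\,d\zeta\ \longrightarrow\ -\pi\,\mathrm{Id}.
$$
Multiplication by $F$ yields
$$
F=\int DE_u\,d\nu,\qquad D=\rho^2FL(E_uL)^*\Pi .
$$
Here $DE_e=0$, and $\|D\|_{\rm op}\le\mu$ by (3).

Let $\tau$ consist of the first $m_b$ coordinates of the row $aD$. For a unit vector $v$, the last two block rows of $E_v$ together have spectral norm $\eta$. Thus $\|aDE_v-\tau F_v\|_2\le\mu\eta$. Taking $v=e$ and $v=u$ proves (1).

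*Step 2: all blocks.* Choose coordinate vectors $a_b$ with $|(\bigotimes_b a_b)g|=\|g\|$. Apply Step 1 to each block, with independent $\zeta_b\sim\nu$, and put
$$
G=\Big(\bigotimes_b(u_b\otimes\tau_b)\Big)g .
$$
Replace the $a_b$ one at a time by $\mathbb E(u_b\otimes\tau_b)$, which has norm at most $\mu$. By (1),
$$
\|g\|\le\mathbb E|G|+K\mu^K\eta. \tag{4}
$$

Normalize $\|h\|_2=1$. Expanding in the bases $\{u_b,e_b\}$ gives
$$
h=\hat h\,u_1\otimes\cdots\otimes u_K+\sum_{b=1}^K u_1\otimes\cdots\otimes u_{b-1}\otimes e_b\otimes h_b,
\qquad \|h_b\|_2\le1 .
$$
Apply $\bigotimes_b\tau_b$ to $hg=0$. By (1), each term of the sum contributes at most $\mu^K\eta$ in magnitude. Hence $|\hat h|\,|G|\le K\mu^K\eta$.

For a unit vector $v\in\mathbb C^2$, the variable $|u^*v|^2$ is uniform on $[0,1]$, so $\mathbb E|u^*v|^{-1}=2$. If $X\neq0$ has two rows and leading left singular vector $v$, then $\|u^*X\|_2\ge|u^*v|\,\|X\|_2/\sqrt2$. Therefore $\mathbb E\|u^*X\|_2^{-1}\le3/\|X\|_2$. Using this once for each mode of $h$ gives $\mathbb E|\hat h|^{-1}\le3^K$.

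Now (4) implies
$$
\|g\|\le K(1+3^K)\mu^K\eta\le(6\mu)^K\eta=(12\Gamma^2)^K\eta,
$$
a contradiction. ∎

Low rank supplies the relation $h$ and lets us pass to the maximum norm.

**Lemma 3.** *Let $g\in V_H$, let $x$ maximize $|g|$, and partition $H$ into $B_1,\dots,B_K$. Choose modes $q_b\in B_b$ and indices $i_b\ne x_{q_b}$. Let $\eta>0$, and suppose that $\Lambda=\ln(\|g\|/\eta)\ge2K\ln4$. Then, for some $b$, there are a filter $\sigma$ on $H\setminus B_b$ and a filter $e$ on $q_b$, supported on $\{x_{q_b},i_b\}$ with $\|e\|_1=1$, such that*
$$
\|e\sigma g\|\le\eta,\qquad 
\ln\frac{\|\sigma g\|}{\eta}\ge\frac{\Lambda}{2K}-\ln4-\frac K2\ln(3R).
$$

*Proof.* Take the set of Lemma 1 for $B_b\setminus\{q_b\}$, add the restriction of $x$, and call the result $J_b$. Let $\hat g$ be the restriction of $g$ to $\prod_b(\{x_{q_b},i_b\}\times J_b)$. Then $\|\hat g\|=\|g\|$, and each block of $\hat g$ has dimension at most $2(R+1)\le3R$.

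The unfolding of $\hat g$ along $q_1,\dots,q_K$ has $2^K>R$ rows and rank at most $R$. Its rows are therefore dependent. Lemma 2 applies with $\Gamma=\exp(\Lambda/(2K))/4$ and gives $b,\sigma_0,e_0$.

Extend $\sigma_0$ and $e_0$ by zero, and put $\sigma=(3R)^{-(K-1)/2}\sigma_0$ and $e=e_0/\|e_0\|_1$. Both are filters. By Lemma 1,
$$
\|e\sigma g\|\le\sqrt R\,(3R)^{-(K-1)/2}\eta\le\eta .
$$
Finally, $\|\sigma g\|\ge\|\sigma\hat g\|_2/\sqrt{3R}\ge(3R)^{-K/2}\Gamma\eta$. ∎

We will apply Lemma 3 to slices that are not already nearly proportional. Given $g\ne0$, fix a maximizer $x$ of $|g|$. Let $g_{n,i}$ be the slice with mode $n$ fixed to $i$. Put $\phi_n(i)=g_{n,i}(x_{-n})/g(x)$, where $x_{-n}$ omits mode $n$. Then $|\phi_n(i)|\le1=\phi_n(x_n)$.

Call mode $n$ *separable* if
$$
\|g_{n,i}-\phi_n(i)g_{n,x_n}\|\le\delta\|g\|\quad\text{for all } i .
$$
An index $i$ that violates this inequality is a *witness*. It necessarily differs from $x_n$.

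**Lemma 4.** *Let $0<\delta\le1/2$.*

*(a) Suppose that all modes in $C$ are separable. Let $g'$ be obtained by fixing the other modes at $x$, and let $\phi=g(x)\bigotimes_{n\in C}\phi_n$. Then $\|\phi\|=\|g'\|=\|g\|$ and $\|g'-\phi\|\le|C|\delta\|g\|$.*

*(b) If $i$ is a witness for mode $n$, then $\|eg\|\ge\delta\|g\|/6$ for every $e$ supported on $\{x_n,i\}$ with $\|e\|_1=1$.*

*Proof.* For (a), take an index $y$ and change its coordinates to those of $x$, one at a time. Each change extracts a factor $\phi_n(y_n)$ and adds an error of at most $\delta\|g\|$.

For (b), normalize $\|g\|=1$. Let $\alpha,\beta$ be the entries of $e$ at $x_n,i$, and put $t=\alpha+\beta\phi_n(i)$. Evaluation at $x_{-n}$ gives $\|eg\|\ge|t|\ge1-2|\beta|$. The identity
$$
eg=t\,g_{n,x_n}+\beta\big(g_{n,i}-\phi_n(i)g_{n,x_n}\big)
$$
gives $\|eg\|\ge|\beta|\delta-|t|$, hence $\|eg\|\ge|\beta|\delta/2$. Use the first bound if $|\beta|\le1/3$ and the second otherwise. ∎

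### B. A numerical rank for the maximum norm

Let $g\in V_H$, $S\subseteq H$ and $\eta>0$. Consider finite families of tensors $\alpha_i$ on $S$ and $\beta_j$ on $H\setminus S$ with
$$
\sum_i\|\alpha_i\|_1^2\le1,\qquad \sum_j\|\beta_j\|_1^2\le1 .
$$
They define a *test matrix* $G_{ij}=(\alpha_i\otimes\beta_j)g$. Put
$$
\Psi_\eta(g;S)=\sup_G\ \ln\det(\mathrm{Id}+GG^*/\eta^2).
$$
Roughly, this counts the singular values above $\eta$, with logarithmic weights. If $S\not\subseteq H$, we read $S$ as $S\cap H$.

The value is unchanged when $S$ is replaced by $H\setminus S$. Contracting a mode cannot increase it, because the filter can be absorbed into the $\alpha_i$ or the $\beta_j$. Every test matrix has rank at most $R$ and $\|G\|_2\le\|g\|$, and a single entry of $g$ is a test matrix. Thus
$$
\ln\!\Big(1+\frac{\|g\|^2}{\eta^2}\Big)\le\Psi_\eta(g;S)\le R\ln\!\Big(1+\frac{\|g\|^2}{\eta^2}\Big). \tag{5}
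$$

The next lemma is a stable form of rank–nullity.

**Lemma 5.** *Let $e,u$ be filters on a mode $q\in S$, and let $\sigma$ be a filter on a subset of $H\setminus S$. If $\|e\sigma g\|\le\eta$ and $M\ge2$, then*
$$
\Psi_\eta(g;S)\ge(1-1/M)^2\,\Psi_\eta(eg;S)+\Psi_{2M\eta}(u\sigma g;S).
$$

*Proof.* Scale so that $\eta=1$. Let the families $(\alpha_i),(\beta_j)$ give a test matrix $G_1$ for $eg$, and let $(\alpha_i'),(\beta_j')$ give a test matrix $G_2$ for $u\sigma g$. Test $g$ with the rows
$$
\sqrt{1-1/M}\;e\otimes\alpha_i,\qquad \sqrt{1/M}\;u\otimes\alpha'_i
$$
and the columns
$$
\sqrt{1-1/M}\;\beta_j,\qquad \sqrt{1/M}\;\sigma\otimes\beta'_j .
$$
The resulting test matrix is
$$
G=\begin{bmatrix}X&Y\\Z&W\end{bmatrix},\qquad X=(1-1/M)G_1,\quad W=G_2/M,\quad \|Y\|_2\le1 .
$$
Put $\Omega=\mathrm{Id}+[X\ Y]^*[X\ Y]$. Its lower right block satisfies $\Omega_{22}\preceq2\,\mathrm{Id}$. The block inversion formula gives $\Omega^{-1}\succeq\operatorname{diag}(0,\Omega_{22}^{-1})$. Consequently,
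$$
\begin{aligned}
\det(\mathrm{Id}+G^*G)&=\det\Omega\cdot\det\big(\mathrm{Id}+[Z\ W]\,\Omega^{-1}[Z\ W]^*\big)\\
&\ge\det(\mathrm{Id}+XX^*)\,\det(\mathrm{Id}+WW^*/2).
\end{aligned}
$$
Take logarithms. For the first factor use $\ln(1+st)\ge s\ln(1+t)$, valid for $0\le s\le1$ and $t\ge0$. For the second use $WW^*/2\succeq G_2G_2^*/(2M)^2$. Then take the suprema over $G_1$ and $G_2$. ∎

### C. Proof of Theorem 2

Set
$$
T=\Big\lceil\sqrt{K/\log_2K}\Big\rceil,\qquad M=12K\big\lceil(2R)^{1/T}\big\rceil,\qquad P=K^T,
$$
$$
c=(2K)^TM\big\lceil\ln(2R(4K)^T)\big\rceil,\qquad \kappa_0=4(4K)^Tc .
$$
All these numbers are moderate. Put $\lambda=c\ln(6/\delta)$ and $\Lambda_t=(4K)^{T-t}\lambda$. Note that
$$
\lambda\ge2KM\ln(8KR)\ge2\ln(8M)+K\ln(3R). \tag{6}
$$

Place the $P$ parts at the leaves of a $K$-ary tree of depth $T$. Identify each node with the union of the parts below it. Assign to each node $v$ a family $\mathcal F_v$ of subsets of $v$. At a leaf, $\mathcal F_v=\{\emptyset\}$. Otherwise,
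$$
\mathcal F_v=\{S,\ b\setminus S:\ b\text{ a child of }v,\ S\in\mathcal F_b\}.
$$
Then $|\mathcal F_v|\le(2K)^T$.

We walk down the tree, maintaining a threshold $\eta$ and a contraction $g$ of $g_0$. The modes of $g$, called *surviving*, lie in the current node. On arrival at a node $v$ of depth $t$ we will have
$$
\ln(\|g\|/\eta)\ge\Lambda_t,\qquad 
\Psi_\eta(g;S)\le(3/M)^t\,3R\Lambda_0\quad\text{for all }S\in\mathcal F_v. \tag{7}
$$
At the root take $g=g_0$ and $\eta=\exp(-\Lambda_0)\|g_0\|$. Then (7) follows from (5).

*The procedure at an internal node $v$.* Choose a maximizer of the current $|g|$. If some leaf below $v$ has no surviving nonseparable mode, stop. Otherwise choose a nonseparable mode and a witness in each child, and apply Lemma 3. It returns a child $b$, a mode $q\in b$, and filters $\sigma,e$. There are two cases.

- **Removal.** Suppose that $\Psi_\eta(eg;S)\le(1-1/M)\Psi_\eta(g;S)$ for some $S\in\mathcal F_v$. Replace $g$ by $eg$ and repeat the procedure at $v$.
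- **Descent.** Otherwise, choose a coordinate filter $u$ on $q$ with $\|u\sigma g\|=\|\sigma g\|$. Replace $(v,g,\eta)$ by $(b,u\sigma g,2M\eta)$.

*There are fewer than $c$ removals at a node.* By Lemma 4(b), a removal lowers $\ln\|g\|$ by at most $\ln(6/\delta)$. After at most $c$ removals,
$$
\ln(\|g\|/\eta)\ge\Lambda_t-\lambda\ge(4K-1)\lambda .
$$
So Lemma 3 remains applicable, and every $\Psi_\eta(g;S)$ is at least $2\lambda$ by (5).

If $c$ removals occurred, one set $S$ would account for at least $M\ln(2R(4K)^T)$ of them. Its value starts at no more than $3R(4K)^T\lambda$ and never increases. It would end at no more than $3\lambda/2$, which is impossible.

*A descent preserves (7).* By Lemma 3 and (6), the new value of $\ln(\|g\|/\eta)$ is at least
$$
\frac{\Lambda_t-\lambda}{2K}-\ln(8M)-\frac K2\ln(3R)\ \ge\ 2\Lambda_{t+1}-\frac\lambda4-\frac\lambda2\ \ge\ \Lambda_{t+1}.
$$
Let $S\in\mathcal F_b$, and let $S'$ be whichever of $S$ and $b\setminus S$ contains $q$. Then $S'\in\mathcal F_v$, and $\sigma$ acts outside $S'$. Moreover, $S$ and $S'$ induce the same bipartition of the modes of $u\sigma g$. Since no removal was made, Lemma 5 gives
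$$
\Psi_{2M\eta}(u\sigma g;S)\le\big(1-(1-1/M)^3\big)\Psi_\eta(g;S')\le\frac3M\,\Psi_\eta(g;S').
$$
The earlier removals did not increase the right side, so (7) holds at $b$.

*The walk stops.* If it reached depth $T$, then (5) and (7) would give
$$
2\lambda\le\Psi_\eta(g;\emptyset)\le3R(12K/M)^T\lambda\le3\lambda/2 .
$$
It therefore stops earlier, with a leaf $B$ whose set $C$ of surviving modes consists of separable modes.

Each step removed at most one mode of $B$, so $|B\setminus C|\le Tc\le\kappa_0$. The threshold never decreased, and $6/\delta\le\delta^{-4}$. Hence
$$
\|g\|\ge\eta\ge\exp(-\Lambda_0)\|g_0\|\ge\delta^{\kappa_0}\|g_0\| .
$$
Lemma 4(a) now supplies $g'$ and $\phi$. ∎

**Remark 1.** Lemma 3 uses an unfolding that takes one mode from each block. A CPD bounds the rank of every such unfolding by $R$. A TT does so only for cuts between consecutive modes, which is why the argument does not extend to it.

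### D. Listing the peaks of nearly rank-one tensors

Set
$$
\gamma=\frac1{4N^2I^3},\qquad \xi=\frac\gamma8,\qquad \theta=\frac{\xi^K}{4K}.
$$
Let $d$ be the least positive integer with
$$
2^d>\big(d(3/\theta)^4\big)^K, \tag{8}
$$
and put $\omega=\theta/2^{d+2}$. Both $d$ and $\log(1/\omega)$ are $\Theta(K^2\log(NI))$.

**Lemma 6.** *Let $V\subseteq(\mathbb C^2)^{\otimes d}$ be a subspace of dimension at most $R$. It is impossible that for every $\alpha\in\{0,1\}^d$ there is a product of unit vectors $\phi^\alpha=\bigotimes_n\phi^\alpha_n$, at Euclidean distance at most $\theta$ from $V$, with*
$$
|\phi_n^\alpha(1-\alpha_n)|\le(1-\gamma)\,|\phi_n^\alpha(\alpha_n)|\quad\text{for all }n .
$$

*Proof.* Suppose that such products exist. Fix a $\theta$-net of the unit sphere of $\mathbb C^2$ with at most $(3/\theta)^4$ points. Let $e_n^\alpha$ be a net point within $\theta$ of $(-\phi^\alpha_n(1),\phi^\alpha_n(0))$.

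A *record* $r$ of length $j$ is a sequence of pairs $(n_1,e_1),\dots,(n_j,e_j)$, each consisting of a mode and a net point. Write $Q_rv=(e_1v,\dots,e_jv)$, where $e_k$ acts on mode $n_k$. Let $\Delta(r)$ be the largest dimension of a subspace of $V$ on which $\|Q_rv\|_2\le\xi^j\|v\|_2$.

Fix $\alpha$. Starting with the empty record, append a pair $(n,e_n^\alpha)$ whenever this at least halves $\Delta$. Take $v\in V$ within $\theta$ of $\phi^\alpha$. Then $\|v\|_2\ge1/2$ and $\|e_n^\alpha v\|_2\le2\theta$ for all $n$. For $j\le K$, it follows that
$$
\|Q_rv\|_2\le4K\theta\|v\|_2\le\xi^j\|v\|_2,
$$
so $\Delta(r)\ge1$. As $2^K>R$, the process ends with a record of length $j<K$.

We claim that this final record determines $\alpha$. Suppose that $\alpha$ and $\alpha'$ have the same final record $r$, and that $\alpha_n\ne\alpha'_n$. Put $e=e_n^\alpha$ and $e'=e_n^{\alpha'}$. The vectors $\phi_n^\alpha$ and $\phi_n^{\alpha'}$ peak at opposite coordinates, so
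$$
|\det(\phi_n^\alpha,\phi_n^{\alpha'})|\ge\frac{1-(1-\gamma)^2}{1+(1-\gamma)^2}\ge\gamma .
$$
The matrix with rows $e,e'$ therefore has smallest singular value at least $(\gamma-2\theta)/\sqrt2\ge4\xi$. Thus $\|ev\|_2+\|e'v\|_2\ge4\xi\|v\|_2$ for every $v$.

Neither $(n,e)$ nor $(n,e')$ halves $\Delta(r)$. Let $W,W'$ be subspaces attaining $\Delta$ for these two extended records. Each has dimension greater than $\Delta(r)/2$. For $w\in W$ and $w'\in W'$,
$$
\|w+w'\|_2\ge\|ew'\|_2-\|ew\|_2\ge3\xi\|w'\|_2-\xi\|w\|_2 .
$$
Averaging with the symmetric inequality gives $\|w+w'\|_2\ge\xi(\|w\|_2+\|w'\|_2)$. Hence $W\cap W'=\{0\}$, and
$$
\|Q_r(w+w')\|_2\le\xi^{j+1}(\|w\|_2+\|w'\|_2)\le\xi^j\|w+w'\|_2 .
$$
This gives $\Delta(r)\ge\dim W+\dim W'>\Delta(r)$, a contradiction that proves the claim.

There are at most $(d(3/\theta)^4)^K$ records of length less than $K$. The claim therefore contradicts (8). ∎

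A family of strings in $[I]^C$ *shatters* $S\subseteq C$ if one can choose two distinct indices in each mode of $S$ so that all $2^{|S|}$ combinations occur as restrictions of members of the family. Natarajan's lemma [12] states that, for nonempty $C$, a family shattering no set of size $d$ has at most $(|C|I^2)^d$ members.

**Theorem 3.** *For every $C\subseteq[N]$ one can compute a list $\mathcal L_C\subseteq[I]^C$ of at most $(NI^2)^{d+1}$ indices with the following property. If $v\in V_C$ and a rank-one tensor $\phi$ satisfy $\|\phi\|=\|v\|$ and $\|v-\phi\|\le\omega\|v\|$, then $|v(x)|\ge\|v\|/4$ for some $x\in\mathcal L_C$. The time is $\exp(O(d^2))$ times a polynomial in the input length.*

*Proof.* For empty $C$, take the empty index. Otherwise we first introduce weights to break ties. For $k\in[NI^2]$, multiply row $i$ of each factor matrix by $(1-\gamma)^{-2ki}$, and let $V_S^k$ be the resulting spaces. A tensor on $C$ is thereby multiplied entrywise by a rank-one weight $w_k$. We have $1\le w_k\le2$, because $(1-\gamma)^{2N^2I^3}\ge1/2$.

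Let $\mathcal G$ be the set of complex numbers of magnitude at most $1-\gamma$ whose real and imaginary parts are integer multiples of $\omega/d$. Call $x\in[I]^C$ *$k$-admissible* if it passes the following test for every $S\subseteq C$ of size $d$ and every $y\in[I]^S$ with $y_n\ne x_n$ throughout $S$:

> For some $t\in\mathcal G^S$, the tensor $\bigotimes_{n\in S}(1,t_n)$ is within Euclidean distance $\theta$ of the restriction of $V_S^k$ to $\prod_{n\in S}\{x_n,y_n\}$. The entry $1$ corresponds to $x_n$.

Let $\mathcal L_C$ consist of the strings that are $k$-admissible for some $k$.

*Size and time.* Suppose that the $k$-admissible strings shatter a set $S$ of size $d$. Apply the test to each of the $2^d$ combinations, taking the opposite combination as $y$. The resulting products have Euclidean norm at least one, so normalizing them does not increase their distance to the restricted subspace. This contradicts Lemma 6. Natarajan's lemma now gives the size bound.

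Restrictions of admissible strings are admissible, and the same bound holds on every subset of $C$. We can therefore build the strings one mode at a time, discarding those that fail. Testing one string takes at most $(NI)^d|\mathcal G|^d=\exp(O(d^2))$ least-squares computations of size $2^d\times R$. All are done in exact rational arithmetic.

*Correctness.* Normalize $\|v\|=\|\phi\|=1$. Fix a mode and two nonzero entries of the corresponding factor of $\phi$. Measure the logarithm of the ratio of their weighted magnitudes in units of $-\ln(1-\gamma)$. This is an affine function of $k$ whose slope has magnitude at least two. It lies in $(-1,1)$ for at most one $k$.

There are fewer than $NI^2$ such pairs. So, for some $k$, every factor of $w_k\phi$ has a largest entry, at an index $x_n$, and all its other entries are smaller in magnitude by a factor $1-\gamma$ or less.

We have $|(w_k\phi)(x)|\ge1$. Hence $|\phi(x)|\ge1/2$ and $|v(x)|\ge1/2-\omega\ge1/4$.

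It remains to check that $x$ is $k$-admissible. Given $S$ and $y$, fix the other modes of $w_kv$ at $x$ and divide by $(w_k\phi)(x)$. The result lies in $V_S^k$. On $\prod_{n\in S}\{x_n,y_n\}$ it is entrywise within $2\omega$ of a product $\bigotimes_n(1,t_n)$ with $|t_n|\le1-\gamma$. Round the real and imaginary parts of each $t_n$ toward zero to obtain a point of $\mathcal G$. This changes each entry by at most $2\omega$. The total Euclidean error is at most $2^{d/2}\cdot4\omega\le\theta$. ∎

## IV. Methods

The algorithm fixes one part of a partition at a time. It enumerates the few exceptional modes of Theorem 2 and takes the remaining indices from the list of Theorem 3.

---

**Algorithm 1: Largest magnitude of a CPD**

**Input:** $\{\mathbf A_n\}_{n=1}^N$. Call Search$([N])$ with no indices fixed.

**Search**$(H)$, where $H$ is the set of unfixed modes:

1. If $|H|<P$, evaluate $\mathcal T$ at every completion of the fixed indices, and return.
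2. Partition $H$ into $P$ parts whose sizes differ by at most one.
3. For every part $B$ and every $C\subseteq B$ with $|B\setminus C|\le\kappa_0$:
   - compute $\mathcal L_C$;
   - for every $x\in\mathcal L_C$ and $z\in[I]^{B\setminus C}$, fix the modes of $B$ at $(x,z)$ and call Search$(H\setminus B)$.

**Output:** the evaluated index at which $|\mathcal T|$ is largest.

---

We now prove Theorem 1.

### A. Approximation factor

Consider a call with $|H|\ge P$. Let $g_0\in V_H$ be the subtensor determined by the fixed indices, and assume that $g_0\ne0$. Apply Theorem 2 with $\delta=\omega/N$. It gives $B$, $C$ and a contraction $g'=\sigma g_0\in V_C$ to which Theorem 3 applies. Some $x\in\mathcal L_C$ therefore satisfies
$$
\Big|\sum_y\sigma(y)\,g_0(x,y)\Big|\ge\tfrac14\,\delta^{\kappa_0}\|g_0\| .
$$
Since $\|\sigma\|_1\le1$, some entry $g_0(x,y)$ is at least this large in magnitude. The algorithm tries $z=y|_{B\setminus C}$. Thus one recursive call retains a fraction
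$$
\tfrac14\,\delta^{\kappa_0}=\exp\big(-O(\kappa_0K^2\log(NI))\big)
$$
of the current maximum.

Each part has at least $|H|/(2P)$ modes, so the recursion has depth at most $2P\ln N+1$. Step 1 loses nothing. The overall factor is at most $\exp(O(P\kappa_0K^2\log^2(NI)))$.

### B. Complexity

Each call makes at most $P(NI+1)^{\kappa_0}(NI^2)^{d+1}$ recursive calls. Each list costs $\exp(O(d^2))$, and Step 1 evaluates at most $I^P$ entries. Together with the depth bound and $d=O(K^2\log(NI))$, this gives time
$$
\exp\big(O(P\kappa_0K^4\log^3(NI))\big)
$$
times a polynomial in the input length. Theorem 1 follows, with $\kappa$ a constant multiple of the moderate function $P\kappa_0K^4$. ∎

**Remark 2.** The evaluated indices depend only on the spaces $V_S$, and the proof applies to every element of $V_{[N]}$. One list therefore serves all linear combinations of the $R$ terms, however strongly they cancel.

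## V. Does the choice of tensor model matter?

Exact power iteration applies to both CPD and TT. For TT its exponent is essentially optimal. The construction below is the product amplification of [2], written as a tensor train. We use the exponential time hypothesis (ETH) in the form that 3-SAT with $m$ clauses cannot be decided in time $\exp(o(m))$ [14].

**Proposition 1.** *Fix $0<\epsilon<1/2$, and consider tensor trains of order $N$ with $I=2$ and ranks at most $N$. Approximating the largest magnitude within $\exp(N^{1-\epsilon})$ is NP-hard. Under ETH, no algorithm has both running time and approximation factor at most $\exp(N^{1/2-\epsilon})$, even if the core entries have $O(\log N)$ bits.*

*Proof.* Take a 3-CNF formula with $m$ clauses, padded to $3m$ variables. The indicator that a given clause fails has rank one. The fraction $s(x)$ of satisfied clauses therefore has CPD rank at most $m+1$.

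The tensor $s^{\otimes k}$ has order $N=3mk$ and TT ranks at most $m+1$. Its maximum is one if the formula is satisfiable, and at most $\exp(-k/m)$ otherwise. Taking $k=m^a$ for a fixed integer $a>2/\epsilon$ proves the first assertion.

For the second, use Dinur's quasi-linear PCP theorem [15]. It maps a formula with $m_0$ clauses, in polynomial time, to a 3-CNF formula with $m=m_0\log^{O(1)}m_0$ clauses. Satisfiable formulas remain satisfiable, and otherwise every assignment violates a constant fraction of the clauses. With $k=m$, the gap is $\exp(\Omega(\sqrt N))$. The assumed algorithm would decide satisfiability in time $\exp(o(m_0))$. ∎

For mode sizes and ranks polynomial in $N$, the common bound on time and approximation factor is as follows.

| Model | Power iteration | Present status |
|---|---|---|
| CPD with arbitrary signs | $\exp(N^{1/2+o(1)})$ | $\exp(N^{o(1)})$ by Theorem 1 |
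| TT | $\exp(N^{1/2+o(1)})$ | exponent $1/2$ is optimal under ETH |

Theorem 1 also limits the span of problems studied in [1]. A CPD can encode NP-hard problems, but it cannot encode them with an exponential gap in the largest magnitude.

**Corollary 1.** *Assume ETH and fix $\epsilon>0$. No polynomial-time algorithm converts every tensor train of order $N$ into a CPD, of any order, whose largest magnitude agrees with that of the train within a factor $\exp(N^{1-\epsilon})$.*

*Proof.* We may assume $\epsilon<1/2$. Use the trains from the first part of Proposition 1, with gap $\exp(N^{1-\epsilon/2})$. The resulting CPD has size $N^{O(1)}$. Theorem 1 estimates its largest magnitude with factor and time $\exp(N^{o(1)})$, which resolves the gap. Since $N=m^{O(1)}$, this contradicts ETH. ∎

## VI. Conclusions

Polynomial CPD rank alone suffices to find an entry within a factor $\exp(N^{o(1)})$ of the largest magnitude, in time $\exp(N^{o(1)})$. Under ETH, polynomial TT rank does not. The difference comes from having low rank in every unfolding, which forces a nearly rank-one contraction on many modes.

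The result is asymptotic and is aimed at ranks that grow with the order. Algorithm 1 is not proposed as a practical replacement for existing heuristics, and we report no experiments. A gap also remains between Theorem 1 and the hardness factor $R^{1-\epsilon}$ of [2]. If $P$ and $\kappa_0$ in Theorem 2 could be made polylogarithmic in $R$, the same algorithm would have quasi-polynomial factor and running time. We do not know whether this is possible.
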